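# A priori excitation tests for shifted-affine LPV systems: exact degree and lower bounds on the data length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven representation of *linear parameter-varying* (LPV) systems with shifted-affine dependence rests on a rank condition that involves the measured outputs. We study rank tests on the input and scheduling alone that guarantee this condition, for noise-free data from controllable systems in monic input-output form. For order $n$ and horizon $L$, we give such a test on windows of length $L+n$. For single-input single-output (SISO) systems it is linear in the input and has degree $L+n+1$ in the scheduling. If $L\ge\max(n,2)$, no polynomial test that is affine in the input has lower degree, whatever its window. We then bound the data length of all tests that are affine in the input and continuous in the scheduling. For SISO systems with $n_p\ge n^5$ scheduling variables and $n\le L=O(n)$, the optimal length is $n_p^{\Theta(n)}$. With one scheduling variable and $L\ge n$, it is at least $e^{\Omega(\sqrt n)}$ for SISO systems, and at least $e^{\Omega(n)}$ for single-input systems with up to $n$ outputs.

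## I. Introduction

Direct data-driven methods replace a model by a recorded trajectory, so their guarantees depend on the experiment that produced it. For controllable *linear time-invariant* (LTI) systems of order $n$, Willems' Fundamental Lemma [2] shows how to choose that experiment. If the input is *persistently exciting* (PE) of order $L+n$, the data span all trajectories of length $L$. This rank test can be checked in advance, it can be met with $O(L+n)$ samples per input, and it is necessary if one input is to serve all controllable systems [3]. The *generalized* PE (GPE) condition of [4], in contrast, is checked on the measured data.

Verhoek, Markovsky, Haesaert and Tóth [1] derived a GPE condition for LPV systems with *shifted-affine* dependence (LPV-SA systems). Its required rank is linear in the order, the horizon and the scheduling dimension. They also showed that PE of the input $u$ and its products with the scheduling $p$ does not imply this condition [1, Example 2]. They left open which conditions on $(u,p)$ do.

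Related results do not settle this question. The PE notion in the general LPV Fundamental Lemma [5] refers to the data-generating system and its outputs. The recent multi-trajectory lemma [6] uses a rank condition on measured states. Excitation has also been studied for regressors in LPV identification [7], for switched systems [8], and through particular input designs for classes of nonlinear systems [9]. We know of no earlier lower bound that covers all choices of scheduling features in an a priori rank test.

This paper determines how far the a priori part of Willems' lemma extends to controllable LPV-SA systems. The contributions are:

- **C1:** A rank test on $(u,p)$ of order $L+n$ that guarantees the GPE condition of [1] (Theorem 1).
- **C2:** An example showing that its SISO scheduling degree, $L+n+1$, is minimal among polynomial tests that are affine in the input, for $L\ge\max(n,2)$ (Theorem 2).
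- **C3:** Superpolynomial lower bounds on the data length of every valid test that is affine in the input and continuous in the scheduling (Theorems 3–5). For SISO systems with $n_p\ge n^5$ and $n\le L=O(n)$, they show that C1 is optimal up to a constant factor in the exponent.

The proof of C1 follows the shift-and-eliminate argument of [2], [5], with control of the degrees. For C3 we borrow leading-monomial arguments from algebraic complexity (see, e.g., [11]), an edge-isoperimetric estimate for grids (cf. [12]), Petridis' extremal-ratio argument [13], and random sampling in polymatroids [14]. The versions needed are proved here.

Section II states the problems and Section III collects properties of uninformative data. Section IV contains C1 and C2, and Section V contains C3. Examples and conclusions follow in Sections VI and VII. Proofs are in the appendices.

*Notation:* Intervals $[a,b]$ of time indices consist of integers. The forward shift is $\mathrm q$, the Kronecker product is $\otimes$, and $\mathcal H_L$ is the Hankel matrix of depth $L$. Unit vectors are $\mathbf e_j$. For a multi-index $\beta$, $\theta^\beta=\prod_j\theta_j^{\beta_j}$ and $|\beta|=\sum_j\beta_j$.

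## II. Problem formulation

### A. Systems and data

Let $w=\mathrm{col}(u,y)$, with $m$ inputs, $n_y$ outputs and $n_w=m+n_y$. The scheduling set $\mathbb P\subseteq\mathbb R^{n_p}$, $n_p\ge1$, is nonempty and contained in the closure of its interior, as is the case for a box. We consider the monic LPV-SA equations

$$
y_j(k+\ell_j)+\sum_{i=0}^{\ell_j-1}a_{j,i}(p(k+i))\,y(k+i)=\sum_{i=0}^{\ell_j}b_{j,i}(p(k+i))\,u(k+i), \tag{1}
$$

for $j\in[1,n_y]$, with $\ell_j\ge1$ and affine row vectors $a_{j,i},b_{j,i}$. The *order* is $\mathbf n=\sum_j\ell_j$ and the *lag* is $\max_j\ell_j$. A *solution* satisfies (1) for all $k\ge0$. A *record* is a finite initial segment of a solution.

We use the operator algebra of [10]. Let $\mathbb K$ be the field of rational functions in the scheduling samples. In the ring $\mathbb K[\mathrm q]$, moving $\mathrm q$ past a coefficient shifts the arguments of that coefficient. Write (1) as $Rw=0$. The system is *controllable* if $R$ has a right inverse over $\mathbb K[\mathrm q]$, that is, if its input and output polynomials are left-coprime.

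For $L$ at least the lag, the GPE condition of [1, Theorem 1] is

$$
\operatorname{rank}\begin{bmatrix}\mathcal H_L(w)\\ \mathcal H_L(p\otimes w)\end{bmatrix}=\mathbf n+(m+n_pn_w)L. \tag{2}
$$

Under (2), the data represent every trajectory of length $L$, for every scheduling sequence.

For given $m,n_p,L$, let $\mathcal C(n,n_y)$ be the class of controllable systems (1) with order at most $n$, lag at most $L$, and at most $n_y$ outputs.

### B. Problem statement

**Definition 1 (Excitation test).** A *feature* of order $T$ is a polynomial in $u(0),\dots,u(T-1)$ whose coefficients are continuous functions of $(p(0),\dots,p(T-1))\in\mathbb P^T$. A *test* is a real vector space $V$ of such features, of finite dimension $D\ge1$. Its *input degree* is the largest degree in $u$. The test is *affine* if this degree is at most one.

A finite sequence $(u,p)$ *passes* $V$ if no nonzero $v\in V$ vanishes on all its windows of length $T$. Equivalently, the matrix of a basis of $V$ evaluated on these windows has full row rank.

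The test is *valid* for a class of systems if (2) holds for every record of length at least $L$ that comes from a system in the class and passes $V$. The *length* $N(V)$ is the least length of a sequence that passes $V$.

Willems' condition uses the features $u_i(t)$. The candidate refuted in [1] adds $p_j(t)u_i(t)$. Definition 1 also admits arbitrary Kronecker products of scheduling samples, radial basis functions and neural network features of $p$.

Passing a test requires $D$ windows. Conversely, one can concatenate $D$ windows with independent evaluations. Hence

$$
\max(D,T)\le D+T-1\le N(V)\le DT. \tag{3}
$$

**Problem 1.** Find a test that is valid for $\mathcal C(n,n_y)$, with the least possible degree in the scheduling.

**Problem 2.** Determine how small the length of a valid test can be.

## III. Properties of uninformative data

A *form* is a finite sum $\rho=\sum_{t\ge0}\rho_tw(t)$ with coefficients in $\mathbb K$. We identify it with the row vector $\sum_t\rho_t\mathrm q^t$. Let $\mathcal M$ be the $\mathbb K$-span of the rows of $R$ and their forward shifts.

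A *reduced form* is a real linear combination of

$$
u_i(t),\quad p_j(t)w_i(t)\quad(0\le t<L),\qquad y_j(t)\quad(0\le t<\ell_j).
$$

These quantities index $\mathbf n+(m+n_pn_w)L$ rows of the matrix in (2). By (1), those rows span all the others. Thus **(2) fails exactly when a nonzero reduced form vanishes on all windows of the record.**

**Lemma 1.** *For a controllable system (1):*

1. *If $0\ne\phi\in\mathbb K[\mathrm q]$ and $\phi\rho\in\mathcal M$, then $\rho\in\mathcal M$.*
2. *A form with polynomial coefficients is in $\mathcal M$ if and only if it vanishes on all solutions.*
3. *No nonzero reduced form is in $\mathcal M$.*

In particular, a record that violates (2) fails to represent some trajectory of length $L$.

Our counterexamples arise in closed loop. Consider a family of solutions of a single-input system, generated from arbitrary $x(0)$ and $p$ by

$$
x(k+1)=A(p(k))x(k),\qquad w(k)=C(p(k),\dots,p(k+n))x(k), \tag{4}
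$$

where $A$ and $C$ are polynomial. A valid test must recognize such a family from $(u,p)$ alone.

**Lemma 2.** *Suppose that a nonzero reduced form vanishes on all solutions (4). Suppose also that, for some real $p^*$, the matrix $A(p^*)$ is cyclic and has neither $0$ nor $1$ as an eigenvalue. Then every affine test that is valid for the system contains a nonzero feature $\sum_tv_t(p)u(t)$ that vanishes on all solutions (4).*

The next lemma turns a small space of features into a small space of polynomials in the system parameters $\theta$.

**Lemma 3.** *Let $p$ denote a finite scheduling window. Let $V$ be a space, of dimension at most $D$, of finite tuples $(v_\alpha)_{\alpha\in\mathcal I}$ of continuous functions of $p$. Let $F_\alpha(\theta,p)$ be polynomial vectors. Suppose that, for each $\theta$ in a nonempty open set, some nonzero $v\in V$ satisfies $\sum_\alpha v_\alpha(p)F_\alpha(\theta,p)=0$ for all $\mathbb P$-valued $p$.*

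*Then there is a space $H\subset\mathbb R[\theta]$, with $\dim H\le D$, such that for every real $p$ the identity*

$$
\sum_{\alpha\in\mathcal I}\gamma_\alpha(\theta)F_\alpha(\theta,p)\equiv0 \tag{5}
$$

*has a nonzero solution $\gamma\in H^{\mathcal I}$.*

*Proof of Lemmas 1–3.* See Appendix A. ∎

## IV. An a priori fundamental lemma

### A. A valid test

Put $T=L+n$. Let $V^*$ be spanned by the monomials

$$
u_i(t)\prod_{\tau=0}^{T-1}p(\tau)^{\alpha_\tau},\qquad |\alpha_t|\le n_y+1,\quad|\alpha_\tau|\le n_y\ \ (\tau\ne t),
$$

with $i\in[1,m]$ and $t\in[0,T-1]$. Its dimension is

$$
\dim V^*=mT\binom{n_p+n_y+1}{n_p}\binom{n_p+n_y}{n_p}^{T-1}. \tag{6}
$$

**Theorem 1 (A priori LPV-SA Fundamental Lemma).** *The test $V^*$ is valid for $\mathcal C(n,n_y)$.*

*Proof.* See Appendix B. ∎

The guarantee holds for every initial condition, and the window length is the same as in the LTI lemma.

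### B. The least scheduling degree

For $n_y=1$, the features of $V^*$ have total degree at most $L+n+1$ in $p$. Longer windows do not allow a lower degree, even for one fixed system.

**Theorem 2 (Exact degree).** *Let $n\ge1$ and $L\ge\max(n,2)$. Consider the controllable SISO system*

$$
y(k+n)+p_1(k)y(k)=u(k). \tag{7}
$$

*No affine test of any order whose coefficients are polynomials of total degree at most $L+n$ in $p$ is valid for (7). Consequently, for $m=1$, the least scheduling degree of an affine polynomial test that is valid for $\mathcal C(n,1)$ is exactly $L+n+1$.*

*Proof.* See Appendix C. ∎

## V. Lower bounds on the data length

Theorem 2 does not exclude a small test made of well-chosen high-degree or nonpolynomial features. The following results do. Throughout this section $m=1$, and the order $T$ of the test is unrestricted.

### A. Single-output systems

**Theorem 3 (Many scheduling variables).** *Let $L\ge n\ge1$ and $s=\lfloor n_p/(n+1)\rfloor\ge2$. Every affine test that is valid for $\mathcal C(n,1)$ satisfies*

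$$
N(V)\ge\left(\frac{s}{5n^3\log_2s}\right)^{n/2}.
$$

*Proof.* See Appendix D. ∎

**Theorem 4 (One scheduling variable suffices).** *Let $L\ge n\ge2$ and $n_p\ge1$. Every affine test that is valid for $\mathcal C(n,1)$ satisfies*

$$
N(V)\ge\frac1{2n}\exp\!\big(0.4\sqrt{n-1}\big).
$$

*Proof.* See Appendix E. ∎

### B. Multi-output systems

With several outputs the bound is exponential for $n_p=1$. It also covers features that are nonlinear in the input.

**Theorem 5.** *Let $n\ge2$, $L\ge1$ and $d\ge1$. Every test of input degree at most $d$ that is valid for $\mathcal C(n,n)$ satisfies*

$$
N(V)+1\ge(n_p+1)^{(n-1)/(2d+2)}.
$$

*Proof.* See Appendix F. ∎

### C. Comparison with the upper bound

By (3) and (6), $N(V^*)\le T^2(n_p+1)^{T+1}$ in the SISO case. For $n_p=1$ and $n_y=n$, we have $N(V^*)\le T^2(n+2)^T$. If $n_p\ge n^5$ and $n$ is large, the base in Theorem 3 exceeds $n_p^{1/6}$.

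For $n\le L=O(n)$ and $n\to\infty$, the least length of a valid affine test therefore obeys the following bounds.

| Class | Lower bound | Upper bound |
|---|---|---|
| SISO, $n_p\ge n^5$ | $n_p^{\Omega(n)}$ | $n_p^{O(n)}$ |
| SISO, $n_p=1$ | $e^{\Omega(\sqrt n)}$ | $e^{O(n)}$ |
| Up to $n$ outputs, $n_p=1$ | $e^{\Omega(n)}$ | $e^{O(n\log n)}$ |

## VI. Examples

**Example 1.** Take $n=n_p=1$ and $L=2$ in (7), and apply the causal feedback

$$
u(k+1)=\big(p(k+1)+\tfrac34\big)y(k+1)-\tfrac18y(k)+p(k)u(k).
$$

This is the construction of Appendix C with $\Delta(z)=(z-\frac12)(z-\frac14)$. For every $T$, some record of this loop makes all products of an input sample with a scheduling monomial of degree at most three linearly independent on windows of length $T$. Yet the rank in (2) never exceeds six, whereas seven is required. Theorem 1 detects the defect with degree four and $T=3$. ◀

**Example 2.** The SISO systems behind Theorems 3 and 4 are individually easy to excite. Each has the form

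$$
y(k+n)+\sum_{i<n}a_i(p(k+i))y(k+i)=u(k),
$$

so $y$ and $p$ can be chosen freely. By Lemma 1, some $n+(1+2n_p)L$ windows give independent columns in (2). Each is determined by $L+n$ samples of $(y,p)$. Concatenation gives a record of length $O(n_pL^2)$ that satisfies (2). The superpolynomial cost arises when one rank test on $(u,p)$ must serve the whole class. ◀

## VII. Conclusions

Controllable LPV-SA systems admit an a priori fundamental lemma with Willems' window length $L+n$. Among polynomial tests that are affine in the input, the least SISO scheduling degree is $L+n+1$ for $L\ge\max(n,2)$. For $L\ge n$, no choice of continuous scheduling features gives a valid affine test of length polynomial in $n$.

For $n_p=1$, the gaps in the last two rows of the table remain open. The lower bounds are asymptotic, and their constants are not optimized. They concern the tests of Definition 1. They do not exclude short online designs, specially constructed experiments, discontinuous features, or features of high input degree.

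## Appendix A. Proofs of Lemmas 1–3

### Proof of Lemma 1

*Item 1.* Let $RR^\dagger=I$ and $\phi\rho=\chi R$. Then $\chi=\phi\rho R^\dagger$, so $\phi(\rho-\rho R^\dagger R)=0$. Since $\mathbb K[\mathrm q]$ has no zero divisors, $\rho=\rho R^\dagger R\in\mathcal M$.

*Item 2.* The shifted rows of $R$ have distinct pivots $y_j(t)$, $t\ge\ell_j$, each with coefficient one. All other outputs in such a row occur before time $t$. Hence the output parts of these rows are independent over $\mathbb K$, and every form has a unique pivot-free remainder modulo $\mathcal M$.

If the form has polynomial coefficients, so does its remainder, and the two agree on solutions. The non-pivot variables are free and $\mathbb P$ has nonempty interior. Thus the form vanishes on all solutions exactly when its remainder is zero. In that case it also vanishes on solutions with arbitrary real scheduling, which we allow in the next step.

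*Item 3.* Suppose that a nonzero reduced form lies in $\mathcal M$. Let $t$ be the last time occurring in it. Put $\eta=y-b_*(p)u$, where $b_*$ has rows $b_{j,\ell_j}$. Write the term at time $t$ as

$$
\alpha(p(t))\eta(t)+\beta(p(t))u(t).
$$

The equations ending at time $t$ involve that time only through the $\eta_j(t)$ with $t\ge\ell_j$. Keeping these and the past fixed, we may change $u(t)$, $p(t)$ and the remaining $\eta_j(t)$ freely. It follows that $\beta=0$, and that $\alpha_j=0$ whenever $t<\ell_j$.

Since the form is reduced, $\alpha(0)=0$. By the choice of $t$, $c=\alpha(\bar p)\ne0$ for some $\bar p$. Comparing $p(t)=\bar p$ with $p(t)=0$ shows that $c\,\eta(t)$ vanishes on all solutions. Items 2 and 1, with $\phi=\mathrm q^t$, give $c\,\eta(0)\in\mathcal M$. This is impossible because $w(0)$ is free. ∎

### Proof of Lemma 2

The conditions on $A(p^*)$ hold outside the zero set of a nonzero polynomial, so we may take $p^*\in\mathbb P$. Put $A_*=A(p^*)$ and $\nu=\dim x$. The matrix $\operatorname{diag}(1,A_*)$ is cyclic. Hence the vectors $\mathrm{col}(1,A_*^jx)$, $0\le j\le\nu$, span $\mathbb R^{\nu+1}$ for all $x$ in an open dense set $\mathcal G$.

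Among all records of (4) of length at least $\max(L,T)$, choose one whose feature matrix has maximal rank. It depends on $x(0)$ and on finitely many samples $p(0),\dots,p(K-1)$. By continuity, small perturbations do not lower the rank. Perturb these samples so that every $A(p(k))$ is invertible. Then perturb $x(0)$ so that $x(K)\in\mathcal G$.

The record violates (2), so some nonzero $v\in V$ vanishes on its windows. By maximality of the rank, $v$ vanishes on all windows of every continuation.

Continue from time $K$ with $j$ copies of $p^*$, followed by an arbitrary scheduling sequence. For that sequence, $v$ vanishes on the window starting from $A_*^jx(K)$. Its value is affine in the starting state, so it vanishes for every starting state. The zero state shows that $v$ has no term independent of $u$. ∎

### Proof of Lemma 3

Let $(v^i)$ be a basis of $V$. Consider the matrix whose $i$th column lists the entries of $\sum_\alpha v^i_\alpha(p)F_\alpha(\theta,p)$ for all $\mathbb P$-valued $p$. Its entries are polynomials in $\theta$. Every minor that uses all columns vanishes on an open set, hence identically. The matrix therefore has a nonzero polynomial kernel vector $c(\theta)$.

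Put $H=\operatorname{span}\{c_i\}$ and $\gamma_\alpha=\sum_iv^i_\alpha(p)c_i$. Then (5) holds. Choose $\theta_0$ with $c(\theta_0)\ne0$. The tuple $\sum_ic_i(\theta_0)v^i$ is nonzero and continuous, so $\gamma\ne0$ for all $p$ in a nonempty open set.

The left side of (5) defines a linear map on $H^{\mathcal I}$ whose finite matrix is polynomial in $p$. This map fails to be injective on an open set, and hence for every real $p$. ∎

## Appendix B. Proof of Theorem 1

Suppose that a record passes $V^*$ but violates (2). Let $\rho$ be a nonzero reduced form that vanishes on its windows. Let the system have $n_y'\le n_y$ outputs and order $\mathbf n\le n$.

On $[0,T-1]$, consider the forms $\rho,\mathrm q\rho,\dots,\mathrm q^n\rho$ and the $n_y'T-\mathbf n$ shifted rows of $R$ that fit. All of them vanish on every window of length $T$ of the record. In each form, the coefficient of $w(t)$ is affine in $p(t)$ and involves no other scheduling sample.

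The matrix of output coefficients has $n_y'T$ columns and more than $n_y'T$ rows. Choose a nonsingular submatrix of maximal size and one additional row. Cramer's rule gives a nonzero left kernel vector whose nonzero entries are signed minors. Only $n_y'$ columns involve $p(t)$, so each minor has degree at most $n_y$ in each $p(t)$.

The corresponding combination of forms is $v=\phi\rho-\chi R$. It contains no outputs, and the degree bounds give $v\in V^*$.

The output parts of the shifted rows of $R$ are independent, so $\phi\ne0$. If $v=0$, Item 1 of Lemma 1 would give $\rho\in\mathcal M$, contrary to Item 3. Thus $v$ is a nonzero element of $V^*$ that vanishes on all windows, a contradiction. ∎

## Appendix C. Proof of Theorem 2

Write $p_t=p_1(t)$ and $\nu=L+n-1>n$. Let $\Delta(z)$ be monic of degree $\nu$, with distinct roots in $(0,1)$. Consider the solutions of (7) that satisfy $\Delta(\mathrm q)y=p_1u$, that is,

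$$
(\Delta(\mathrm q)y)(t)=p_t\big(y(t+n)+p_ty(t)\big). \tag{8}
$$

They have the form (4), with state $(y(t),\dots,y(t+\nu-1))$, and $A(0)$ is the companion matrix of $\Delta$.

Write $\Delta=z^nC_1+C_0$, where $\deg C_1=L-1$ and $\deg C_0<n$. By (7) and (8),

$$
C_1(\mathrm q)(u-p_1y)+C_0(\mathrm q)y-p_1u=0.
$$

The left side is a nonzero reduced form. By Lemma 2, a valid affine polynomial test contains a nonzero $\sum_t\gamma_t(p)u(t)$ that vanishes on all these solutions. We show that its scheduling degree is at least $\nu+2$.

Substitute $u(t)=y(t+n)+p_ty(t)$ and divide by the equations (8), which are monic in $y(t+\nu)$. The quotients $\phi_t(p)$ are polynomials. The remainder is zero because the initial state is free. Replace $y(t)$ by the formal symbol $z^t$ and put $\sigma_t=\gamma_t+p_t\phi_t$. The result is

$$
\sum_t\sigma_t(p)\,(z^{t+n}+p_tz^t)=\Delta(z)\sum_t\phi_t(p)z^t. \tag{9}
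$$

If all $\sigma_t$ were zero, all $\phi_t$ and $\gamma_t$ would be zero. So let $k=\max_t\deg\sigma_t$, and let $\bar\sigma_t$ be the homogeneous part of $\sigma_t$ of degree $k$. The part of highest scheduling degree on the left of (9) is

$$
\sum_tp_t\bar\sigma_t(p)z^t\ne0. \tag{10}
$$

Hence $\max_t\deg\phi_t=k+1$.

Take a scheduling monomial that occurs in (10). Its coefficient is a nonzero multiple of $\Delta(z)$. That coefficient can contain $z^t$ only if $p_t$ divides the monomial, so it has at most $k+1$ terms. By Descartes' rule of signs, a nonzero polynomial with $\nu$ positive roots has at least $\nu+1$ terms. Therefore $k\ge\nu$.

Finally, $\gamma_t=\sigma_t-p_t\phi_t$ gives

$$
\max_t\deg\gamma_t=k+2\ge L+n+1.
$$

Theorem 1 attains this degree. ∎

## Appendix D. Proof of Theorem 3

**Lemma 4.** *Let $E\subset\mathbb R^s$ be finite and nonempty, and let $z\in\mathbb R^s$. For independent uniform $\beta\in E$ and $j\in[1,s]$,*

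$$
\Pr[\beta+z+\mathbf e_j\in E]\le(1+\log_2|E|)/s.
$$

*Proof.* Some $s-1$ of the vectors $z+\mathbf e_j$ are independent. Take them as coordinate directions, and call a pair $\{\beta,\beta+z+\mathbf e_j\}\subset E$ in one of these directions an edge. We claim that there are at most $|E|\log_2|E|$ edges.

If $|E|>1$, split $E$ by a threshold on one coordinate into nonempty sets with $|E_1|\le|E_2|$. The crossing edges form a matching. By induction, the number of edges is at most

$$
|E_1|\log_2|E_1|+|E_2|\log_2|E_2|+|E_1|\le|E|\log_2|E|.
$$

The remaining value of $j$ contributes at most $|E|$ pairs. ∎

### 1. The systems

Split the first $(n+1)s$ entries of $p(k)$ into blocks $\xi_0(k),\dots,\xi_n(k)\in\mathbb R^s$. For $0\ne\theta\in\mathbb R^s$, put $g_i(k)=\theta^\top\xi_i(k)$. The system

$$
y(k+n)-g_n(k)y(k)+\sum_{i=0}^{n-1}g_i(k+i)y(k+i)=u(k)
$$

is controllable because the coefficient of $u$ is invertible. Consider its solutions with

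$$
u(k)=\sum_{i=0}^{n-1}g_i(k+i)y(k+i),\qquad y(k+n)=g_n(k)y(k).
$$

The first equation is a nonzero reduced form. Freezing $g_n=2$ gives the companion matrix of $z^n-2$. Thus Lemma 2 applies.

For $a\in[0,n-1]$, let $\tau=\tau(t,a)$ be the element of $[t,t+n-1]$ congruent to $a$ modulo $n$. The coefficient of the initial value $y(a)$ in $u(t)$ is

$$
F_{t,a}=g_{\tau-t}(\tau)\prod_{l=1}^{\lfloor\tau/n\rfloor}g_n(\tau-ln). \tag{11}
$$

Put $F_t=(F_{t,a})_a$. Lemma 3 gives a space $H$, with $\dim H\le D$, such that $\sum_t\gamma_tF_t\equiv0$ has a nonzero solution in $H^T$ for every real $\xi$.

### 2. Reduction to monomials

Choose an integer vector $\varpi$ such that $\varpi^\top\beta$ distinguishes all exponents occurring in $H$. Gaussian elimination gives a basis $(h_\beta)_{\beta\in E}$ with $|E|\le D$, where $h_\beta$ is $\theta^\beta$ plus terms of smaller weight.

For $c>0$, write $c^\varpi\theta=(c^{\varpi_j}\theta_j)_j$. Scaling $\theta$ by $c^\varpi$ and every $\xi_i(k)$ by $c^{-\varpi}$ leaves (11) unchanged. Hence, for every $\xi$ and $c$, the polynomial vectors

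$$
c^{-\varpi^\top\beta}h_\beta(c^\varpi\theta)\,F_t(\theta,\xi),\qquad \beta\in E,\quad t\in[0,T-1],
$$

are linearly dependent over $\mathbb R$. Letting $c\to\infty$ shows that the vectors $\theta^\beta F_t(\theta,\xi)$ are linearly dependent for every $\xi$.

### 3. Random scheduling

We may assume that

$$
DT\le\big(s/(n+1)\big)^n, \tag{12}
$$

since otherwise (3) proves the theorem.

Choose all $\xi_i(k)$ independently and uniformly from $\{\mathbf e_1,\dots,\mathbf e_s\}$. Then $F_{t,a}=\theta^{\omega_{t,a}}$ is a monomial. The families $(\omega_{t,a})_t$ for different $a$ are independent, because they use disjoint sets of time instants.

For $t\ne t'$, put $l=(\tau(t,a)-\tau(t',a))/n$. By (11), $\omega_{t,a}-\omega_{t',a}$ has the distribution of

$$
Z_l=\zeta-\zeta'+\operatorname{sign}(l)(\zeta_1+\dots+\zeta_{|l|}),
$$

where all the $\zeta$'s are independent uniform unit vectors. For fixed $t$ and $a$, each $l$ arises from at most $n$ values of $t'$.

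Condition on all summands except $\zeta$ and apply Lemma 4. By averaging, every nonempty $E'\subseteq E$ contains a $\beta$ with

$$
\sum_{|l|\le n}\Pr[\beta+Z_l\in E']\le(2n+1)\frac{1+\log_2D}{s}. \tag{13}
$$

Removing such elements one at a time gives an order on $E$ that does not depend on $\xi$. Let $E_\beta$ consist of $\beta$ and all later elements. Then (13) holds with $E'=E_\beta$.

Let $B(t,\beta,a)$ be the event that $\beta+\omega_{t,a}-\omega_{t',a}\in E_\beta$ for some $t'\ne t$. If $|l|>n$, each value of $Z_l$ has probability at most $(n+1)!/s^{n+1}$. Also, (12) gives $1+\log_2D\le n\log_2s$. Therefore

$$
\Pr[B(t,\beta,a)]\le\frac{n^2(2n+1)\log_2s}{s}+DT\Big(\frac{n+1}{s}\Big)^{n+1}\le\frac{5n^3\log_2s}{s}=:\varepsilon.
$$

For any outcome $\xi$, take a linear dependence from Step 2. Choose a pair $(t,\beta)$ with a nonzero coefficient and with $\beta$ as early as possible. In each component $a$, the monomial $\theta^{\beta+\omega_{t,a}}$ must also arise from another pair $(t',\beta')$ with a nonzero coefficient. Necessarily $t'\ne t$ and $\beta'\in E_\beta$.

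Thus, for some $(t,\beta)$, all $n$ independent events $B(t,\beta,a)$ occur. The union bound gives $1\le DT\varepsilon^n$. By (3), $N(V)\ge\varepsilon^{-n/2}$. ∎

## Appendix E. Proof of Theorem 4

Put $r=n-1$ and $\theta=(\mu_1,\dots,\mu_r,\lambda_1,\dots,\lambda_r)$. For $S\in\mathbb R[\theta][z]$, let $\pi_tS$ be the coefficient of $z^t$. All dimensions below are over $\mathbb R$. The following lemma replaces the reduction to monomials used in Appendix D.

**Lemma 5.** *Let $M\ne0$ be a finite-dimensional space of polynomials in $\mathbb R[\theta][z]$ that vanish at $z=\mu_1,\dots,\mu_r$. Put $h=\sum_t\dim\pi_tM$. Then $r\dim M\le h\ln h$.*

*Proof.* The space $G=\bigoplus_t(\pi_tM)z^t$ has dimension $h$. For real $a\ne0$, it contains $K_a=\{S(az):S\in M\}$, which has the same dimension as $M$.

For a subspace $U\subseteq G$, $\dim(U\cap K_a)$ is the nullity of a matrix that is polynomial in $a$. It therefore takes one value $k(U)$ for all but finitely many $a$. Choose $U\ne0$ maximizing $\delta=k(U)/\dim U$. Comparison with $G$ gives $\delta\ge\dim M/h$.

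For any $U'\subseteq U$ and all but finitely many $a$, maximality gives

$$
\dim\big(U'+(U\cap K_a)\big)-\dim U'=k(U)-k(U')\ge\delta(\dim U-\dim U'). \tag{14}
$$

Fix $0\ne S_0\in U$ and put $U_0=0$. For $i=1,\dots,r$, choose $a_i$ satisfying (14) with $U'=U_{i-1}$, and put $U_i=U_{i-1}+(U\cap K_{a_i})$. We also require that $S_0$ stay nonzero under the successive substitutions $\mu_i=a_iz$. This excludes finitely many further values at each step, because a nonzero polynomial has finitely many factors of the form $\mu_i-az$.

Every element of $K_{a_i}$ is divisible by $a_iz-\mu_i$. The substitutions therefore annihilate $U_r$ but not $S_0$. By (14),

$$
1\le\dim U-\dim U_r\le(1-\delta)^r\dim U\le e^{-\delta r}h.
$$

Thus $\delta r\le\ln h$. ∎

### 1. The systems

Let $P(z)=\prod_i(z-\mu_i)=\sum_iP_iz^i$ and $Q(z)=\prod_j(z-\lambda_j)$, with distinct $\lambda_j\in(0,1)$. The system

$$
\mathrm qQ(\mathrm q)y+P(\mathrm q)(p_1y)=u
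$$

belongs to $\mathcal C(n,1)$. It has the solutions

$$
y(k)=\sum_jx_j\lambda_j^k,\qquad u=P(\mathrm q)(p_1y).
$$

The last equation is a nonzero reduced form, so Lemma 2 applies with $A=\operatorname{diag}(\lambda)$. Apply Lemma 3 with $F_{t,j}=\sum_iP_i\,p_1(t+i)\lambda_j^{t+i}$ to obtain a space $H$.

Put $T'=T+r$. Let $W$ be the space of polynomials of degree less than $T'$ in $z$ with coefficients in $\sum_iP_iH$. Its dimension $d_W$ satisfies

$$
2\le d_W\le nDT'\le n^2DT.
$$

Let $M_\mu\subseteq W$ consist of the polynomials vanishing at all $z=\mu_i$. Define $M_\lambda$ likewise. For a real sequence $a$, write $a\odot S=\sum_ta_t(\pi_tS)z^t$.

With $S=P\sum_t\gamma_tz^t$, identity (5) says that for every real sequence $p_1$ there is a nonzero $S\in M_\mu$ with $p_1\odot S\in M_\lambda$. Hence the map

$$
M_\mu\times M_\lambda\to W,\qquad(S,S')\mapsto a\odot S-b\odot S'
$$

is not injective when all $b_t\ne0$. By continuity, it is not injective for any $a,b$.

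Let $a$ and $b$ be the indicators of a set $X\subseteq[0,T'-1]$ and of its complement. It follows that, for every $X$, at least one of the following holds:

- Some nonzero $S\in M_\mu$ has $\pi_tS=0$ for all $t\in X$.
- Some nonzero $S'\in M_\lambda$ has $\pi_tS'=0$ for all $t\notin X$.

### 2. A random set

Put $\kappa=r/\ln d_W$. By Lemma 5, every subspace $M\subseteq M_\mu$ satisfies $\sum_t\dim\pi_tM\ge\kappa\dim M$. In particular, $\kappa\le T'$. Imposing $\pi_tS=0$ at a uniform random index $t$ therefore leaves a subspace of $M$ of expected dimension at most $(1-\kappa/T')\dim M$.

Draw $J$ independent indices, where $J$ is Poisson with mean $T'\ln2$. The set $X$ of drawn indices contains each index independently with probability $1/2$. The first alternative has probability at most the expected remaining dimension, which is at most

$$
d_W\,\mathbb E\big[(1-\kappa/T')^J\big]=d_W2^{-\kappa}.
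$$

The same bound holds for the second alternative, by exchanging $\mu$ with $\lambda$ and $X$ with its complement. Thus $1\le2d_W2^{-\kappa}$, and

$$
r\ln2\le\ln d_W\,\ln(2d_W)\le\ln^2(2n^2DT).
$$

The theorem follows from $N(V)\ge\sqrt{DT}$ and $\frac12\sqrt{\ln2}>0.4$. ∎

## Appendix F. Proof of Theorem 5

### 1. The systems

Put $r=n-1$. For positive parameters $\theta_{i,j}$, with $i\in[1,r]$ and $j\in[0,n_p]$, let

$$
g_i(p)=\theta_{i,0}\Big(1-\sum_{j=1}^{n_p}p_j\Big)+\sum_{j=1}^{n_p}\theta_{i,j}p_j.
$$

Consider the system with outputs $y_0,\dots,y_r$ given by

$$
y_0(k+1)=u(k)-y_r(k),\qquad y_i(k+1)=g_i(p(k))y_{i-1}(k).
$$

It has order $n$ and lag one. The columns of $R$ belonging to $u,y_0,\dots,y_{r-1}$ form a triangular matrix with invertible diagonal entries $-1,-g_1,\dots,-g_r$. Hence the system is controllable.

As in [1, Example 2], we hold an output constant. For every scheduling sequence, indexed from time $-r$, there is a solution with

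$$
y_0(t)=1,\qquad y_i(t)=\prod_{l=1}^ig_l(p(t-i-1+l)),\qquad u(t)=1+y_r(t).
$$

The reduced form $u(0)-y_0(0)-y_r(0)$ vanishes on all its windows.

Each window of length $T$ is determined by $T+r$ scheduling samples. Any finite collection of such windows therefore occurs in a single record, and that record violates (2). So the evaluations on these windows cannot span the dual of a valid test $V$. Hence some nonzero $v\in V$ vanishes on all of them.

Expand the features in the polynomials $\prod_t(u(t)-1)^{\alpha_t}$ with $|\alpha|\le d$. There are at most $(T+1)^d$ indices $\alpha$. Apply Lemma 3 with $F_\alpha=\prod_ty_r(t)^{\alpha_t}$. Let $E$ be the set of lexicographically leading exponents of the nonzero elements of $H$. Then $|E|=\dim H\le D$.

### 2. Random scheduling

Choose independent uniform labels $j(t)\in[0,n_p]$. Set $p(t)=0$ if $j(t)=0$, and $p(t)=\mathbf e_{j(t)}$ otherwise. Then $g_i(p(t))=\theta_{i,j(t)}$, so $F_\alpha=\theta^{\omega(\alpha)}$ is a monomial.

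In a nontrivial identity (5), the largest leading monomial must occur at least twice. Thus, for every outcome,

$$
\omega(\alpha)-\omega(\alpha')=\beta'-\beta \tag{15}
$$

for some $\alpha\ne\alpha'$ and $\beta,\beta'\in E$.

Fix these four indices. Put $c=\alpha-\alpha'$ and let $t^*$ be the largest $t$ with $c_t\ne0$. For each $i\in[1,r]$, the exponents of $\theta_{i,0},\dots,\theta_{i,n_p}$ in (15) prescribe the vector

$$
\sum_{t\le t^*}c_t\,\mathbf e_{j(t-r-1+i)}\in\mathbb R^{n_p+1}.
$$

Given all earlier labels, at most one value of $j(t^*-r-1+i)$ meets this requirement. Revealing the labels in time order shows that (15) has probability at most $(n_p+1)^{-r}$.

The union bound and (3) now give

$$
(n_p+1)^{n-1}\le D^2(T+1)^{2d}\le\big(N(V)+1\big)^{2d+2}.\qquad∎
$$
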